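# Indeterminacy of Full Conditional Measures, Fibonacci Numbers and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A full conditional measure need not be determined by its marginals, even under the full independence of Cozman and Seidenfeld. We study how large this indeterminacy can be. We take $n\ge2$ logically independent variables, each with finitely many (at least two) values, and number layers consecutively on their $N$ joint configurations. For every directed acyclic graph there are local measures and layer levels that, together with all d-separations, leave at least $N^{\log_2\varphi}/12$ real parameters free, where $\varphi$ is the golden ratio. If no binary node is isolated, the bound is $N/12$. The exponent $\log_2\varphi$ is optimal: for $n$ mutually fully independent binary variables, the largest number of free parameters is exactly the Fibonacci number $F_n$. Consequently, no judgements of full independence between disjoint sets of the variables can guarantee a compact factorization. The examples need many layers, as the number of parameters never exceeds the number of layers times the size of the conditional tables.

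**Keywords:** Bayesian networks, full conditional measures, full independence, factorization, Fibonacci numbers.

## 1 Introduction

In this paper we ask how many numbers are needed to specify a *full conditional measure* [7, 11] that satisfies the independence relations of a Bayesian network. For ordinary probability the conditional tables suffice. When conditioning on null events is allowed, one must also compare null events with each other, and the tables may not settle these comparisons.

Cozman and Seidenfeld [6] define *full independence* by combining a concept due to Hammond [8] with a condition on layers due to Coletti and Scozzafava [4]. They describe the joint measure of two fully independent variables and observe that the marginals do not determine it. They then recover d-separation through a strengthened list of judgements, a *full basis*, noting that this produces no evident factorization. Cozman [5] studies non-uniqueness further and proposes networks specified with infinitesimals. Kohlberg and Reny [9] show that independence in Hammond's sense is weaker than being a limit of product measures, a gap related to the non-additive comparative probabilities of Kraft, Pratt and Seidenberg [10].

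These results show that the usual factorization fails. They leave room for some other compact description, perhaps under a larger basis. We show that in the worst case there is none. To our knowledge, the growth of the indeterminacy with the number of variables has not been determined before.

Section 2 fixes the setting. Section 3 constructs $n$ mutually fully independent variables, with $q\ge3$ values each, whose marginals leave $q^n-2q^{n-1}+1$ parameters free. Section 4 gives a lower bound for every directed acyclic graph. Section 5 proves that the maximum for $n$ mutually fully independent binary variables is exactly $F_n$; this exact value uses the consecutive numbering of layers adopted in [6]. Section 6 describes a factorization that does survive.

The closest combinatorial work is by Chevyrev, Searles and Slinko [3]. They construct comparative probability orders on $n$ atoms with $F_{n+1}$ "flippable pairs," and prove an upper bound of order $1.709^n$ on the number of such pairs. We borrow their choice of integers in Lemma 3 and their counting argument in Appendix B. Our exact upper bound concerns a different quantity and has a different proof.

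## 2 Full conditional measures and full independence

Throughout, $X_1,\dots,X_n$ are variables, $n\ge2$, and $X_i$ takes values $0,\dots,q_i-1$ with $q_i\ge2$. The set of states $\Omega$ is the product of these ranges, and $N=|\Omega|$. Thus the variables are logically independent and there are no deterministic nodes. The letters $X,Y,Z$ denote disjoint sets of variables, with $X$ and $Y$ nonempty, and $x$ abbreviates the event $\{X=x\}$. We put $F_0=0$, $F_1=1$, $F_{k+2}=F_{k+1}+F_k$, and $\varphi=(1+\sqrt5)/2$.

We use the standard representation of a full conditional measure $P$ by layers [6, 7, 11]. It consists of a *level function* $\ell$ from $\Omega$ **onto** some set $\{0,\dots,K\}$, and of positive *weights* $p(\omega)$. The sets $\ell^{-1}(k)$ are the *layers*, and two states in the same layer are *tied*. For a nonempty event $B$, let $\circ(B)$ be the least level in $B$, let $B^*$ be the set of states of $B$ at that level, and put $p(B)=\sum_{\omega\in B^*}p(\omega)$. Then

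$$P(A|B)=\frac{1}{p(B)}\sum_{\omega\in A\cap B^*}p(\omega).$$

The measure determines $\ell$, and it determines $p$ up to one positive factor per layer. The measures with a given level function therefore form a product of open simplices, of dimension $N-(K+1)$.

**Definition 1** ([6]) *$X$ and $Y$ are* h-independent *given $Z$ if*

$$P(x\,|\,y,z,X\in C)=P(x\,|\,z,X\in C)\tag{1}$$

*for all $x,y,z$ and every nonempty set $C$ of values of $X$, and the same holds with $X$ and $Y$ exchanged. They are* fully independent *given $Z$, written $(X\text{ FIN }Y\mid Z)$, if in addition, for all $x,y,z$,*

$$\circ(x,y,z)+\circ(z)=\circ(x,z)+\circ(y,z).\tag{2}$$

The variables are *mutually fully independent* if $(X\text{ FIN }Y\mid Z)$ holds for all disjoint $X,Y,Z$.

**Lemma 1** *Suppose Expression (2) holds. Then Expression (1) holds iff, whenever $\circ(x,z)=\circ(x',z)$, the ratio $p(x,y,z)/p(x',y,z)$ does not depend on $y$. In that case the ratio equals $p(x,z)/p(x',z)$.*

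*Proof.* By (2), the values in $C$ that minimize $\circ(x,y,z)$ are those that minimize $\circ(x,z)$. Both sides of (1) vanish on the other values. On the minimizers, the left side is proportional to $p(x,y,z)$ and the right side is proportional to $p(x,z)$. Taking $C=\{x,x'\}$ proves necessity and the last assertion.

Conversely, the ratio condition makes the left side of (1) independent of $y$. The right side is the average of the left side with coefficients $P(y|z,X\in C)$, so the two are equal. □

Call a level function *strictly additive* if $\ell(\omega)=\sum_i\ell_i(\omega_i)$, where each $\ell_i$ is strictly increasing and $\ell_i(0)=0$. Write $(x,y,z,0)$ for the state in which all variables outside $X,Y,Z$ have value $0$.

**Lemma 2** *Let $\ell$ be strictly additive.*

*(a) Expression (2) holds for all $X,Y,Z$, and $p(x,y,z)=p(x,y,z,0)$.*

*(b) The full conditional measure of a single variable, given values of any other variables, does not depend on the weights.*

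*Proof.* The event $\{x,y,z\}$ has exactly one state of least level, namely $(x,y,z,0)$. This gives (a). Given $z$ and $X_i\in C$, the smallest value in $C$ has probability one. This gives (b). □

## 3 Indeterminacy

Let $\mathcal G$ be a directed acyclic graph on the variables, and let $Z_i$ be the set of parents of $X_i$. A measure is *Markov* for $\mathcal G$ if every d-separation in $\mathcal G$ [12] is a full independence. Its *local measures* are the full conditional measures of $X_i$ given each value of $Z_i$.

**Definition 2** *The* indeterminacy *$D(\mathcal G)$ is the maximum, over all choices of a level function and of local measures, of the dimension of the set of Markov measures that agree with these choices.*

These sets are defined by polynomial equations and inequalities in the normalized weights, so their dimension is well defined. The analogous quantity for ordinary probability is zero. Always $D(\mathcal G)<N$. For the graph without edges, the Markov measures are those with mutually fully independent variables, and the local measures are the marginals.

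Lemma 1 constrains the odds between tied states only when they agree on some variable. With three or more values per variable, such agreement can be avoided altogether.

**Theorem 1** *Suppose every variable has $q\ge3$ values. There is a strictly additive level function with $2q^{n-1}-1$ layers for which* every *choice of weights makes the variables mutually fully independent. Hence, for every $\mathcal G$ on these variables,*

$$D(\mathcal G)\ \ge\ q^n-2q^{n-1}+1.$$

*Proof.* Put

$$a=\sum_{i<n}q^{i-1}\omega_i,\qquad R=\frac{q^{n-1}-1}{q-1},\qquad \ell(\omega)=a+R\,\omega_n.$$

The number $a$ ranges over $0,\dots,q^{n-1}-1$, and $R<q^{n-1}$. So the levels are exactly $0,\dots,2q^{n-1}-2$.

Take distinct tied states. Their last coordinates differ, say $\omega_n-\omega'_n=j\ge1$, and then $a'=a+jR$. Every base-$q$ digit of $jR$ equals $j$. If $j\le q-2$, adding $jR$ changes each digit by $j$ or $j+1$ modulo $q$, so every digit changes. If $j=q-1$, then $a=0$ and $a'=q^{n-1}-1$, and again every digit changes.

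Thus distinct tied states differ in every variable. As $Y$ is nonempty, $\circ(x,z)=\circ(x',z)$ forces $x=x'$. Lemmas 1 and 2 now give mutual full independence for all weights, and show that all these measures have the same local measures. □

| $\omega_1\omega_2$ | 00 | 10 | 20 | 01 | 11 | 21 | 02 | 12 | 22 |
|---|---|---|---|---|---|---|---|---|---|
| $\omega_3=0$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $\omega_3=1$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
| $\omega_3=2$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |

Table 1: Levels in Theorem 1 for $n=q=3$. Each layer may carry any positive distribution, giving ten free parameters.

The proof also shows that these measures agree on every proper subset of the variables. Knowing all marginals on $n-1$ variables would remove none of the parameters.

## 4 A lower bound for every Bayesian network

The previous construction fails for binary variables, because adding $1$ and a carry leaves a binary digit unchanged. We handle a binary variable by grouping it with neighbours in the graph. For those left without neighbours we use the following known count, which appears in essence in [3, Section 3].

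**Lemma 3** *For $t\ge0$, the integer $\beta_t=(2^t-(-1)^t)/3$ has at least $F_{t+1}$ representations $\sum_{i=1}^t2^{i-1}v_i$ with $v\in\{-1,0,1\}^t$.*

*Proof.* This is clear for $t\le1$. For $t\ge2$ we have $\beta_t=2^{t-1}-\beta_{t-1}=2^{t-2}+\beta_{t-2}$. By induction, there are at least $F_t$ representations with $v_t=1$, and at least $F_{t-1}$ with $v_t=0$ and $v_{t-1}=1$. □

**Theorem 2** *If $\mathcal G$ has $s$ isolated binary nodes, then*

$$D(\mathcal G)\ \ge\ \frac N{12}\left(\frac\varphi2\right)^s\ \ge\ \frac{N^{\log_2\varphi}}{12}.$$

*If all nodes are binary and isolated, then $D(\mathcal G)\ge F_n$.*

*Proof.* We construct measures in which $(X\text{ FIN }Y\mid Z)$ holds whenever no edge of $\mathcal G$ joins $X$ to $Y$. Such measures are Markov, since adjacent nodes are never d-separated.

**Step 1: grouping the variables.** Ignoring directions, choose a minimal set of edges that covers all non-isolated nodes. Each chosen edge has an endpoint on no other chosen edge, so the chosen edges form disjoint stars. In a star with one edge, designate either endpoint as the centre.

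Set aside one variable $W$: a leaf if there is a star, and any node otherwise. The remaining variables form stars with at least two nodes, single nodes with at least three values, and $t\le s+1$ single binary nodes. Call the groups of the first two kinds *blocks*. A block with one node has that node as its centre.

Number the $M_j$ configurations of block $j$ by $a_j\in\{0,\dots,M_j-1\}$ in mixed radix, with the centre as the most significant digit. For a single node put $m_j=1$. For a star whose leaves have $M'_j$ joint configurations, put $m_j=M'_j-1$. In both cases $1\le m_j\le(M_j-1)/2$. We claim:

> (∗) Adding $m_j$ or $m_j+1$ to $a_j$, modulo $M_j$, either changes the centre or, in a star, changes every leaf.

For a single node this holds because $M_j\ge3$. For a star, adding $M'_j$ advances the centre by one. Adding $M'_j-1$ does the same unless all leaves are $0$, and in that case it moves every leaf to its largest value.

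Combine the blocks in mixed radix:

$$a=a_1+M_1a_2+M_1M_2a_3+\cdots,\qquad m=m_1+M_1m_2+M_1M_2m_3+\cdots,\qquad M=\prod_jM_j.$$

If there are no blocks, $a=m=0$ and $M=1$. Always $2m\le M-1$. When $m$ is added to $a$ modulo $M$, each carry is $0$ or $1$, so (∗) applies to every block.

**Step 2: levels.** Let $b\in\{0,1\}^t$ list the values of the single binary nodes. Put

$$\lambda=a+M\sum_{k=1}^t2^{k-1}b_k,\qquad \Lambda=2^tM,\qquad \mu=m+M\beta_t.$$

Then $\lambda$ numbers the configurations of the variables other than $W$ by $0,\dots,\Lambda-1$. We have $\mu<\Lambda$, and $\mu>0$ because either there is a block or $t\ge1$.

Write the value of $W$ as $2i+\varepsilon$ with $\varepsilon\in\{0,1\}$, and define

$$\ell=\lambda+i(\Lambda+\mu)+\varepsilon\mu.$$

The values $2i$ and $2i+1$ of $W$ together fill the $\Lambda+\mu$ levels starting at $i(\Lambda+\mu)$. An unpaired last value fills the next $\Lambda$ levels. So $\ell$ has no gaps, and it is strictly additive. Each layer is either a single state or a pair

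$$\omega=(W=2i+1,\ a,\ b),\qquad \omega'=(W=2i,\ a',\ b'),\qquad\text{with }\lambda'=\lambda+\mu.$$

In particular $a'\equiv a+m\pmod M$.

**Step 3: weights.** Define the *type* of such a pair to be $(i,a,b'-b)$, where $b'-b\in\{-1,0,1\}^t$. For each type that occurs, choose any $\theta>0$, and set $p(\omega)/p(\omega')=\theta$ in every pair of that type. Different choices give different measures. By Lemma 2, they all have the same local measures.

Suppose no edge joins $X$ to $Y$. Take $x\ne x'$ with $\circ(x,z)=\circ(x',z)$. For every $y$, the states $(x,y,z,0)$ and $(x',y,z,0)$ form a tied pair that differs only within $X$. Hence $W\in X$. By (∗), $X$ contains, in each block, either the centre or all the leaves of a star.

Every variable of every block is therefore in $X$ or adjacent to $X$. So $Y$ consists of single binary nodes. Changing $y$ does not change $i$, $a$ or $b'-b$, so it does not change the ratio of the two weights. The same argument applies with $X$ and $Y$ exchanged. Lemmas 1 and 2 give $(X\text{ FIN }Y\mid Z)$.

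**Step 4: counting types.** Let $W$ have $q$ values. The type $(i,a,v)$ occurs whenever $0\le i<\lfloor q/2\rfloor$, $0\le a<M-m$, and $v$ represents $\beta_t$ as in Lemma 3. To see this, take $a'=a+m$ and any $b,b'$ with $b'-b=v$. As $N=qM2^t$, the number of types is at least

$$\lfloor q/2\rfloor\,(M-m)\,F_{t+1}\ \ge\ \frac N6\cdot\frac{F_{t+1}}{2^t}\ \ge\ \frac N{12}\cdot\frac{F_{s+2}}{2^s}\ \ge\ \frac N{12}\left(\frac\varphi2\right)^s.\tag{3}$$

Here we used that $F_{t+1}/2^t$ is nonincreasing, that $t\le s+1$, and that $F_{s+2}\ge\varphi^s$. The second inequality of the theorem follows from $2^s\le N$.

If all nodes are binary and isolated, then $q=2$, $M=1$, $m=0$ and $t=n-1$. The left side of (3) is then $F_n$. □

Thus a binary Markov chain of length $n$, which has $2n-1$ parameters in ordinary probability, has indeterminacy at least $2^n/12$.

**Corollary 1** *Consider any collection of judgements of full independence between disjoint sets of the variables, or any full basis [6, Definition 15] without deterministic nodes. It is satisfied by a family of measures, with common levels and local measures, whose dimension $d$ is at least $N^{\log_2\varphi}/12$. No member of this family is singled out within it by fewer than $d$ assessments of the form $P(A|B)=r$.*

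*Proof.* Use the construction of Theorem 2 for the graph without edges. Every statement $(X\text{ FIN }Y\mid Z)$ then holds. The conditions in a full basis are such statements, or implications whose conclusions are such statements. The local measures agree by Lemma 2(b). Finally, $P(A|B)$ is computed within one layer, so it involves at most one of the parameters $\theta$. □

**Example 1** For five isolated binary nodes, the construction gives

$$\ell(\omega)=\omega_1+2\omega_2+4\omega_3+8\omega_4+5\omega_5.$$

There are eleven tied pairs, of five types (Table 2). Any positive $\theta_1,\dots,\theta_5$ give mutually fully independent variables.

A limit of positive product measures must satisfy $\theta_1\theta_5=\theta_2\theta_4$, because the differences $\omega-\omega'$ in rows 1 and 5 have the same sum as those in rows 2 and 4. Full independence imposes no such identity.

| $\omega$ | $\omega'$ | Levels of pairs of this type | Odds |
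|---|---|---|---|
| 00001 | 10100 | 5, 7, 13, 15 | $\theta_1$ |
| 10001 | 01100 | 6, 14 | $\theta_2$ |
| 11001 | 00010 | 8, 12 | $\theta_3$ |
| 00101 | 10010 | 9, 11 | $\theta_4$ |
| 10101 | 01010 | 10 | $\theta_5$ |

Table 2: One tied pair of each type in Example 1.

## 5 The exact value for independent binary variables

We now show that, for independent binary variables, no other choice of levels does better.

**Theorem 3** *For the graph without edges on $n\ge2$ binary variables, $D(\mathcal G)=F_n$. If the marginals are also allowed to vary, the largest dimension, over all level functions, of the set of mutually fully independent measures is $\max(n,F_n)$.*

Since $F_n<\varphi^n=N^{\log_2\varphi}$, the exponent in Theorem 2 and Corollary 1 cannot be increased.

The upper bound reduces to linear algebra. A list $w=(w_1,\dots,w_k)$ of nonnegative integers is *complete* if the sums $w\cdot x$, for $x\in\{0,1\}^k$, form an interval of integers. A function $f:\{0,1\}^k\to\mathbb R$ is *admissible* if, among pairs with $w\cdot x=w\cdot x'$, the difference $f(x)-f(x')$ depends only on the vector $x-x'$. Let $d(w)$ be the dimension of the space of admissible functions modulo functions of $w\cdot x$.

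**Proposition 1** *If $w$ is a complete list of $k$ positive integers, then $d(w)\le F_k$.*

The proof is in Appendix A.

*Proof of Theorem 3.* Take a mutually fully independent measure. Label values so that $\circ(X_i=0)=0$, and put $w_i=\circ(X_i=1)$. Repeated use of (2) gives $\ell(\omega)=w\cdot\omega$. Levels are consecutive, so $w$ is complete.

For two distinct tied states, let $X$ be the set of variables on which they differ. Their difference vector determines $X$ and both of their values on $X$. By Lemma 1, their odds do not depend on the common values of the other variables. Thus $\log p$ is admissible.

Suppose exactly $j$ of the $w_i$ are positive. If $w_i=0$, independence of $X_i$ from the other variables shows that changing $X_i$ from $0$ to $1$ multiplies the weight by $P(X_i=1)/P(X_i=0)$. So the measure is determined by two things:

- the $n-j$ marginals with $w_i=0$;
- the restriction of $\log p$, modulo functions of the level, to the states where those variables are $0$.

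By Proposition 1, the dimension is at most $F_j\le F_n$ when the marginals are fixed, and at most $F_j+n-j$ when they vary. The sequence $F_j-j$ is nonpositive for $j\le5$ and increasing for $j\ge5$, so $F_j+n-j\le\max(n,F_n)$.

Theorem 2 attains $F_n$, and the positive product measures attain $n$. □

The exact value uses the absence of gaps among levels. Gaps can occur if the variables are defined on a larger space, and h-independence does not require additive levels at all. The following weaker bound covers the joint measure of logically independent binary variables in both situations.

**Proposition 2** *Fix any level function on $\{0,1\}^n$. The measures in which every two disjoint sets of variables are h-independent form a set of dimension less than $3\cdot1.709^n$.*

The proof is in Appendix B. Independence of binary variables therefore always reduces the dimension from $2^n$ by an exponential factor. By Theorem 1, independence of ternary variables may reduce it by less than a factor of three.

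## 6 A factorization indexed by layer levels

The examples in Sections 3 and 4 have exponentially many layers. For graphs with small tables this cannot be avoided. The next result iterates the two-variable factorization of [6, Theorem 3].

Order the variables so that parents precede children, and put $U_i=\{X_1,\dots,X_{i-1}\}$. Let $T$ be the total number of entries in the conditional tables, that is, the sum over $i$ of the number of values of $(X_i,Z_i)$.

**Proposition 3** *If $P$ is Markov for $\mathcal G$, there are positive functions $\psi_i$ such that*

$$p(x_1,\dots,x_n)=p(\Omega)\prod_{i=1}^n\psi_i\bigl(x_i,\ z_i,\ \circ(x_1,\dots,x_{i-1})\bigr).$$

*Hence the Markov measures with a given level function, having $K+1$ layers, form a set of dimension at most $(K+1)T$.*

*Proof.* If $U_i\setminus Z_i$ is nonempty, it is fully independent of $X_i$ given $Z_i$. So if two values $u,u'$ of $U_i$ agree on $Z_i$ and have the same level, Lemma 1 gives

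$$\frac{p(x_i,u)}{p(u)}=\frac{p(x_i,u')}{p(u')}.$$

This is trivial when $U_i=Z_i$. Define $\psi_i(x_i,z_i,\circ(u))$ to be the common ratio, and give unused arguments the value $1$. The product then telescopes.

The measures are thus contained in the image of a rational map with at most $(K+1)T$ arguments. □

An ordinary table gives the weight of $x_i$ as a function of the parents. Here the table may also depend on the level of the values that precede $x_i$. This description is compact when there are few layers.

## 7 Conclusion

We have measured the indeterminacy of full conditional measures on finite product spaces, with layers numbered consecutively. The main results are:

- Every Bayesian network on at least two variables has indeterminacy at least $N^{\log_2\varphi}/12$, and at least $N/12$ if no binary node is isolated (Theorem 2). The first bound survives any further judgements of full independence between disjoint sets of the variables (Corollary 1).
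- For $n\ge2$ mutually fully independent binary variables the indeterminacy is exactly $F_n$, so the exponent is optimal (Theorem 3).
- For $q\ge3$ values per variable, mutual full independence can leave $q^n-2q^{n-1}+1$ parameters free (Theorem 1).

Cozman and Seidenfeld consider two routes to Bayesian networks with null events: strengthening the basis, and postulating a factorization. Our results show that adding judgements of this kind cannot by itself give the compactness of a factorization. Some further assumption is needed, such as a bound on the number of layers (Proposition 3).

Two questions are not settled here. One is the exact indeterminacy for $q\ge3$. The other is the growth rate for binary variables under h-independence alone, which we have only placed between $F_n$ and $3\cdot1.709^n$.

## A Proof of the Fibonacci upper bound

Write $[r]=\{0,\dots,r-1\}$, which is empty if $r\le0$. Permuting a list does not change $d$, so let $w_1\le w_2\le\cdots$ be a complete list of positive integers. Put $L_k=1+w_1+\dots+w_k$.

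We have $w_k\le L_{k-1}$, since otherwise $L_{k-1}$ would lie below $w_k$ without being a subset sum. By induction, the subset sums of $w_1,\dots,w_k$ are exactly $[L_k]$. This is Brown's criterion [2]. For $x\in\{0,1\}^k$, write $|x|=\sum_{i\le k}w_ix_i$.

For an integer $m\ge0$, an *$m$-pair* is an ordered pair $x,x'\in\{0,1\}^k$ with $|x'|=|x|+m$. Let $E_k(m)$ be the space of functions $g:[L_k-m]\to\mathbb R$ such that, over all $m$-pairs, $g(|x|)$ depends only on $x'-x$.

**Lemma 4** *Let $k\ge1$, $u=w_k$ and $L=L_{k-1}$.*

*(a) If $m\ge u$, then $E_k(m)\subseteq E_{k-1}(m-u)$.*

*(b) If $m<u$, restriction to $[L-m]$ maps $E_k(m)$ into $E_{k-1}(m)$. The kernel of this map embeds linearly into the subspace of $E_{k-1}(u-m)$ consisting of functions that vanish on $[L-u]$.*

*Proof.* (a) The two domains coincide. If $x,x'$ is an $(m-u)$-pair in dimension $k-1$, then $(x,0),(x',1)$ is an $m$-pair. The inclusion follows.

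(b) The first assertion follows by appending $0$ to both members of an $m$-pair.

For $g\in E_k(m)$, define

$$\tilde g(t)=g(t+u-m),\qquad t\in[L-(u-m)].$$

If $x,x'$ is a $(u-m)$-pair in dimension $k-1$, then $(x',0),(x,1)$ is an $m$-pair, and $\tilde g(|x|)=g(|x'|)$. Hence $\tilde g\in E_{k-1}(u-m)$.

Suppose $g$ vanishes on $[L-m]$. Then $\tilde g$ vanishes on $[L-u]$. It remains to show that $\tilde g=0$ implies $g=0$.

If $\tilde g=0$, then $g$ also vanishes on $\{u-m,\dots,L-1\}$. As $u\le L$, it vanishes on all of $[L]$. For each $t\in[L-m]$, choose an $m$-pair $x,x'$ in dimension $k-1$ with $|x|=t$. Appending $0$ to both members, or $1$ to both, gives two $m$-pairs with the same difference. So $g(t+u)=g(t)=0$. These points and $[L]$ cover the domain $[L+u-m]$. □

Part (b) splits one space into two, which by itself would give a bound of $2^k$. The next proof shows that at most one of the two splits again at the following step.

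**Lemma 5** *For all $k$ and $m\ge0$, $\dim E_k(m)\le F_{k+1}$.*

*Proof.* For $k=0$ the domain has at most one point. For $k=1$ we have $w_1=1$; the space $E_1(0)$ consists of constants, and for $m\ge1$ the domain has at most one point.

Let $k\ge2$, and write $u=w_k$, $u'=w_{k-1}$, $L=L_{k-1}$. If $m\ge u$, apply Lemma 4(a) and induction. Otherwise Lemma 4(b) gives

$$\dim E_k(m)\le\dim E_{k-1}(m)+\dim E',$$

where $E'$ consists of the functions in $E_{k-1}(u-m)$ that vanish on $[L-u]$. By induction both terms are at most $F_k$. It suffices to show that one of them is at most $F_{k-1}$.

If $m\ge u'$ or $u-m\ge u'$, this follows from Lemma 4(a) and induction.

Otherwise $m<u'$ and $u-m<u'$. Apply Lemma 4(b) to $E_{k-1}(u-m)$. The restriction there is to an initial interval of length

$$L_{k-2}-(u-m)=L-u+(m-u')<L-u.$$

So $E'$ lies in the kernel of that restriction, and embeds into $E_{k-2}(u'-u+m)$. By induction, $\dim E'\le F_{k-1}$. □

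*Proof of Proposition 1.* We use induction on $k$. For $k\le1$ there are no ties between distinct points, so $d(w)=0$. For $k=2$ there are four points and at least three levels, so $d(w)\le1$.

Let $k\ge3$, and write $u=w_{k-1}$, $v=w_k$, $L=L_{k-2}$. Replace the two largest entries by their difference:

$$w'=(w_1,\dots,w_{k-2},\,v-u).$$

Since $0\le v-u\le L$, the list $w'$ is complete.

We claim that $d(w')\le F_{k-1}$. If $v>u$, this is the induction hypothesis. If $v=u$, an admissible function for $w'$ changes by a constant when its last argument goes from $0$ to $1$. So $d(w')\le d(w_1,\dots,w_{k-2})+1$. This equals $1=F_2$ when $k=3$, and is at most $F_{k-2}+1\le F_{k-1}$ when $k\ge4$.

For $f$ admissible for $w$, define

$$f'(x,c)=f(x,1-c,c),\qquad x\in\{0,1\}^{k-2},\quad c\in\{0,1\}.$$

The map $(x,c)\mapsto(x,1-c,c)$ is affine and raises every level by $u$. So $f'$ is admissible for $w'$, and $f\mapsto f'$ induces a linear map between the two quotient spaces. We bound the dimension of its kernel.

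A class in the kernel has a representative with

$$f(x,1,0)=f(x,0,1)=0\quad\text{for all }x.$$

If $|x|=|x'|$, admissibility gives $f(x,c,c)-f(x',c,c)=f(x,1,0)-f(x',1,0)=0$ for $c=0,1$. Hence there are functions $g_0,g_1$ on $[L]$ with

$$f(x,0,0)=g_0(|x|),\qquad f(x,1,1)=g_1(|x|).$$

Levels below $u$ contain only points $(x,0,0)$. Levels at least $v+L$ contain only points $(x,1,1)$. Subtracting a function of the level supported on these levels, we may assume

$$g_0(t)=0\ \text{ for }t<u,\qquad g_1(t)=0\ \text{ for }t\ge L-u.$$

For $t\in[L-u]$, take any $u$-pair $x,x'$ in dimension $k-2$ with $|x|=t$. Admissibility gives

$$g_1(t)=f(x,1,1)-f(x',0,1)=f(x,1,0)-f(x',0,0)=-g_0(t+u),$$

and shows that this value depends only on $x'-x$. So the restriction of $g_1$ to $[L-u]$ belongs to $E_{k-2}(u)$, and it determines the representative $f$.

The kernel therefore has dimension at most $\dim E_{k-2}(u)$. Since $u\ge w_{k-2}$, Lemmas 4(a) and 5 give

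$$\dim E_{k-2}(u)\le\dim E_{k-3}(u-w_{k-2})\le F_{k-2}.$$

Hence $d(w)\le F_{k-1}+F_{k-2}=F_k$. □

## B Proof of the bound for h-independence

We prove Proposition 2. The final count is adapted from [3, Section 4].

Under h-independence, $P(\omega\,|\,\{\omega,\omega'\})$ depends only on $\omega-\omega'$. To see this, apply (1) with $X$ the variables on which the states differ and $Y$ the rest. Hence the sign of $\ell(\omega)-\ell(\omega')$ depends only on $\omega-\omega'$, and for tied states so does the difference of $\log p$. We may assume that $\ell$ has this sign property, since otherwise there are no such measures.

Identify $\{0,1\}^k$ with the states whose later coordinates are $0$. Let $V_k$ be the space of functions on it whose differences on tied pairs depend only on the difference vector, modulo functions of $\ell$. It suffices to bound $\dim V_n$. We have $V_0=0$, and we bound the kernel of each restriction $V_{k+1}\to V_k$.

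A class in this kernel has a representative with $f(x,0)=0$ for all $x$. Then $f(x,1)$ depends only on $\ell(x,1)$. We may take it to be zero on layers that contain no point $(x',0)$.

For $v\in\{-1,0,1\}^k$, let

$$Q_v=\{x\in\{0,1\}^k:\ x+v\in\{0,1\}^k\}.$$

If $v$ has $r$ zero entries, then $Q_v$ has $2^r$ points. Call $v$ *active* if $(x,1)$ is tied with $(x+v,0)$ for some, and hence every, $x\in Q_v$. For active $v$, the function $f(\cdot,1)$ has a constant value $g_v$ on $Q_v$. It vanishes outside the union of these sets, so the values $g_v$ determine $f$.

For active $v,v'$, clearly $g_v=g_{v'}$ if $Q_v$ meets $Q_{v'}$. The same holds if $v$ and $v'$ have the same support. Indeed, take $x\in Q_v$ and $y\in Q_{v'}$ that vanish off this support. Then $x+v$ and $y+v'$ are their complements within the support, so $x-y=(y+v')-(x+v)$. Therefore $\ell(x,1)-\ell(y,1)$ has the same sign as

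$$\ell(y+v',0)-\ell(x+v,0)=\ell(y,1)-\ell(x,1).$$

It must be zero, and so $g_v=g_{v'}$.

Choose a maximal family of active vectors with distinct supports and pairwise disjoint sets $Q_v$. Their values determine $f$, so their number bounds the dimension of the kernel.

Put $\alpha=0.227$, and let $H$ be the binary entropy function. As supports are distinct, the number of members with at most $\alpha k$ zeros is at most $\sum_{r\le\alpha k}\binom kr\le2^{H(\alpha)k}$, by the standard entropy estimate [1]. As the $Q_v$ are disjoint, there are at most $2^{(1-\alpha)k}$ other members.

Now $H(\alpha)<0.773=1-\alpha$ and $2^{0.773}<1.709$. Summing over $k$,

$$\dim V_n\le\sum_{k=0}^{n-1}2\cdot1.709^k<3\cdot1.709^n.\qquad\square$$
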